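# The BIC-Optimal Causal Network under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that search for hidden confounders often start from a network learned as if there were none. With unlimited data, a confounder appears in this network as a clique. We determine what the best-scoring network looks like when the number of variables grows polynomially faster than the square root of the sample size $n$. For linear Gaussian models with short-range, recurring local structure, we obtain the cost of ignoring the confounders with its exact leading constant. The clique disappears, and the average node instead receives on the order of $\sqrt{n/\log n}$ faint spurious parents. Their cost outweighs that of all true edges and therefore decides the causal order. For a single confounder, BIC selects an order that minimizes the $\ell_1$ norm of the whitened loadings, rather than the number of edges. This rule depends neither on the penalty constant nor on the strength of the confounder, which may tend to zero. It can reverse both edges of a collider, and suitable loadings make it select any given factorization.

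## 1 INTRODUCTION

A hidden common cause leaves traces in a network learned from the observed variables. Its children cannot be separated by conditioning, so every DAG that represents their distribution joins them into a clique [Elidan et al., 2000]. Kaltenpoth and Vreeken [2023] build their algorithm CDHC on this fact. It learns a network with a score-based method, proposes confounders for densely connected sets, and keeps those that shorten the description of the data.

Their guarantees concern a fixed set of variables and a growing sample. However, a confounder with $m$ comparable children induces partial correlations of order $1/m$ among them. The more variables it affects, the less each edge of its clique is worth. What does the score build instead, and what happens to the true edges?

A rough calculation suggests an answer. Suppose the confounder $Z$ enters a mechanism with coefficient $c$. The network can imitate $Z$ by averaging $k$ other children, leaving a squared error of about $c^2/k$. Under BIC this costs
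$$\frac{nc^2}{2k}+\frac k2\log n ,$$
with minimum $|c|\sqrt{n\log n}$. This is far more than the price of a true edge, and it is *linear* in $|c|$. Changing the causal order rotates the vector of these coefficients. The score should therefore prefer the order in which this vector has the smallest $\ell_1$ norm.

In this paper we prove that it does. We treat the actual sample score, any fixed number of confounders, and all causal orders at once. We obtain the compression gained by modeling the confounders, the order and weights of the optimal network, and its degrees. All proofs are in the appendix.

## 2 THEORY

We begin with the model and the score. We then define a norm that measures the cost of imitating a confounder, and use it to describe the optimal network.

### 2.1 PROBLEM SETTING

We observe $n$ independent samples of $X\in\mathbb R^m$, where
$$X=A^\top X+\rho B^\top Z+U,\qquad Z\sim N(0,I_l),\quad U\sim N(0,\operatorname{diag}(\sigma^2)).$$
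Here $A$ encodes a DAG, $Z$ is hidden and independent of $U$, $l$ is fixed, and $\rho$ is the strength of confounding. Equivalently,
$$X=\rho MZ+W,\qquad M=(I-A^\top)^{-1}B^\top,\quad W\sim N(0,\Gamma),$$
where $W$ follows the same network without confounding.

A DAG $G$ over $X$ with $|G|$ edges receives the score
$$L(G)=-\log\hat p_G(x)+\tfrac\kappa2|G|\log n ,$$
where $\hat p_G$ is the centered Gaussian likelihood, maximized over edge weights and node-specific variances. BIC corresponds to $\kappa=1$. We write $L^*$ for the score of the true model: the negative log-density of the data $x$ under the true marginal law, plus $\frac\kappa2(\|A\|_0+\|B\|_0)\log n$.

We consider a sequence of models indexed by $n$, and set
$$h=\sqrt{\log n/n},\qquad \tau=nh=\sqrt{n\log n}.$$
Our regime is, for fixed $\alpha$ and $\kappa$,
$$m=n^{\alpha+o(1)},\quad \alpha>\tfrac12,\qquad \sqrt\kappa>\gamma:=\sqrt{2\alpha-1},\qquad h\ll\rho^2\le1. \tag{1}$$
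To prevent perfect fits, we admit only DAGs with in-degree at most $D=n^\eta$, for a fixed $\eta\in(\frac12,1)$. This is no restriction when $\alpha<\eta$. In particular, we cover BIC over all DAGs for every $\alpha\in(\frac12,1)$.

**Problem Statement.** *Determine the minimum of $L$, and the causal order, weights and degrees of the networks that attain it.*

For a node $i$ and a set $P\not\ni i$, let $\beta^{i,P}\in\mathbb R^m$ be the population regression vector of $W_i$ on $W_P$, padded with zeros. With $s^2$ its residual variance, put
$$a^{i,P}=(e_i-\beta^{i,P})/s,\qquad c^{i,P}=M^\top a^{i,P}\in\mathbb R^l .$$
For an order $\pi$, we take $P$ to be the predecessors of $i$ and write $a_i^\pi$ and $c_i^\pi$. The regression vectors form the columns of a matrix $A^\pi$, the *factorization* of $W$ along $\pi$. We call the $c_i^\pi$ the *whitened loadings*. In a true causal order, $A^\pi=A$ and $c_i^\pi=B_{\cdot i}/\sigma_i$.

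Let $d$ be the distance in the skeleton of $A$. We make three assumptions.

**Assumption 1.** *The degrees of the skeleton, the rows of $M$, and the eigenvalues of $\Gamma$ and $\Gamma^{-1}$ are bounded uniformly in $n$.*

**Assumption 2.** *There is a function $\varphi(R)\to0$ such that $\sum_{j:\,d(i,j)>R}(|\Gamma_{ij}|+|\beta_j^{i,P}|)\le\varphi(R)$ for all $n,i,P$.*

Thus all long-range dependence comes from $Z$. A nonempty set $T$ of nodes is informative about $Z$ through the matrix $J_T=M_T^\top\Gamma_{TT}^{-1}M_T$. We call each pair $(|T|,J_T)$ that occurs in some model of the sequence a *motif*.

**Assumption 3.** *For every motif $(t,J)$ and every $\delta>0$, there are $\Omega(m)$ disjoint sets $T$ of size $t$ with $\|J_T-J\|\le\delta$ as $n\to\infty$. At least one motif has $J$ positive definite.*

This says that the confounders are pervasive and that no local configuration is rare. All three assumptions hold almost surely for networks made of i.i.d. modules of a fixed size, with bounded weights and loadings, variances bounded above and below, and loadings that span $\mathbb R^l$. They also hold for connected networks such as randomly weighted grids (Appendix A.5).

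Unless stated otherwise, we assume (1) and Assumptions 1–3. Asymptotic statements about the data hold in probability.

### 2.2 THE COST OF IMITATING A CONFOUNDER

Write $\|\mu\|_J=(\mu^\top J\mu)^{1/2}$ and define
$$\mathcal C_\kappa=\{\mu\in\mathbb R^l:\ \|\mu\|_J\le\sqrt{\kappa t}-\gamma\ \text{ for all motifs }(t,J)\},\qquad N_\kappa(c)=\max_{\mu\in\mathcal C_\kappa}\mu^\top c .$$
The set $\mathcal C_\kappa$ is compact, convex and symmetric. It contains a neighborhood of $0$ because $\|J_T\|=O(|T|)$. Hence $N_\kappa$ is a norm. Let
$$\Phi(\pi)=\sum_{i=1}^mN_\kappa(c_i^\pi),\qquad \Phi^*=\min_\pi\Phi(\pi).$$

**Theorem 1** (The Price of Causal Sufficiency)**.** *We have $\Phi^*=\Theta(m)$ and*
$$\min_GL(G)=L^*+\big(\Phi^*+o(m)\big)\sqrt{n\log n}.$$

This is the compression gained by using the true confounded model. To first order it does not depend on $\rho$. A weaker confounder needs less correction, but its children are also worse proxies, and the two effects cancel. The term $\gamma$ reflects overfitting: among many available proxies, the score picks those whose noise happens to fit the target.

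### 2.3 STRUCTURE OF THE OPTIMAL NETWORK

Let $\widehat G$ be any DAG with $L(\widehat G)\le\min_GL(G)+o(m\tau)$. Let $\hat\pi$ be any of its topological orders, $\widehat A$ its least-squares weights, and $k_i$ its in-degrees.

**Theorem 2** (Order and Weights)**.** *We have*
$$\Phi(\hat\pi)=\Phi^*+o(m)\qquad\text{and}\qquad \tfrac1m\|\widehat A-A^{\hat\pi}\|_F^2=O(h).$$

The fitted weights are thus close to a factorization of the *unconfounded* distribution. Which factorization is decided by $\Phi$, in which the number of edges of $A^\pi$ plays no role. The remaining edges are faint, but there are many of them.

**Theorem 3** (Degrees)**.** *The network $\widehat G$ has $\Theta(m\sqrt{n/\log n})$ edges, and all but $o(m)$ nodes satisfy*
$$\frac{N_\kappa(c_i^{\hat\pi})}{\kappa}-o(1)\ \le\ hk_i\ \le\ \frac{N_\kappa(c_i^{\hat\pi})}{\kappa-\gamma\sqrt\kappa}+o(1).$$
*If $A=0$, let $c_i=B_{\cdot i}/\sigma_i$, and let $\|\cdot\|_{\mathcal K}$ be the norm whose unit ball is the closed convex hull of all $\pm c_j$ in the sequence. Then $N_\kappa=(\sqrt\kappa-\gamma)\|\cdot\|_{\mathcal K}$, and all but $o(m)$ nodes satisfy*
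$$k_i=\big(\|c_i\|_{\mathcal K}+o(1)\big)\sqrt{\frac{n}{\kappa\log n}} .$$

Consequently, any set in which a constant fraction of pairs is adjacent has $O(\sqrt{m/h})=o(m)$ nodes, although some confounder has $\Omega(m)$ children. The requirements on $m$ and $\rho$ in (1) mark actual transitions.

**Proposition 4** (Sharp Thresholds)**.**

*(a) Let $l=1$, $A=0$ and $\rho=1$, with all $|B_{1i}|$ and $\sigma_i$ bounded above and below by positive constants. If $m=o(\sqrt{n/\log n})$, then with probability tending to one every minimizer of $L$ is complete.*

*(b) If the condition on $\rho$ in (1) is replaced by $\rho^2=o(h)$, then $|\widehat G|=o(m\sqrt{n/\log n})$.*

## 3 THE $\ell_1$ RULE

We now consider a single confounder. Every norm on $\mathbb R$ is a multiple of the absolute value, so $\Phi(\pi)$ is proportional to $\|c^\pi\|_1$. The Euclidean norm $\|c^\pi\|_2$ is the same for all orders. Hence the score favors orders that concentrate the confounder in few mechanisms.

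To obtain statements about individual edges, let the network consist of i.i.d. modules as in Section 2.1. The modules share the confounder and have no edges between them.

**Theorem 5** (The $\ell_1$ Rule)**.** *In all but $o(m)$ modules, the fitted weights are within $o(1)$ of $A^\pi$ for an order $\pi$ of the module that minimizes $\|c^\pi\|_1$, and the edges entering from other modules have total squared weight $o(1)$.*

The rule does not involve $\rho$, $\alpha$ or $\kappa$. Raising the penalty constant does not change it, and discarding faint edges afterwards leaves the selected factorization in place. That factorization can be arbitrary.

**Corollary 6** (Any Factorization Can Win)**.** *Fix the weights and variances of a module. For every order $\pi$, there is a nonempty open cone of loadings on which all minimizing orders give the factorization $A^\pi$. If the law of the loadings charges every open cone, then each factorization, including the densest, is returned in a positive fraction of the modules.*

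Whether the rule helps or harms depends on how the loadings are distributed.

**Corollary 7** (Isotropic and Sparse Loadings)**.**

*(a) Let each module be $X_1\to X_2$, with fixed nonzero weight and fixed variances. If $(B_{11}/\sigma_1,B_{12}/\sigma_2)$ is nonzero with a rotation-invariant law, then the fraction of reversed edges tends to $1/2$.*

*(b) If $Z$ has exactly one child in a module, then every minimizing order gives that child its true incoming weights.*

## 4 RELATED WORK

Under causal sufficiency and faithfulness, BIC recovers the Markov equivalence class in fixed dimension [Chickering, 2002]. More generally, it selects a sparsest factorization [Raskutti and Uhler, 2018]. In high dimensions, van de Geer and Bühlmann [2013] show that the $\ell_0$-penalized estimator is close to a factorization with roughly the minimal number of edges. They require a fixed proportion of the nonzero coefficients to lie above the noise level, which fails under the confounding studied here. Like them, we compare the estimate with the factorization along its own order.

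The clique signature is due to Elidan et al. [2000], who search for near-cliques to allow for finite samples. Kaltenpoth and Vreeken [2023] combine it with a compression score. Closest to our question, Ghosh et al. [2026] study a confounder with two children. They show that a spurious edge is favored once the partial correlation exceeds about $h$, and describe how it can create or destroy colliders. We treat $\Omega(m)$ children and solve the global optimization asymptotically. To our knowledge, the exact constant, the degree law and the $\ell_1$ rule are new.

Another line of work corrects for pervasive confounding [Frot et al., 2019, Ćevid et al., 2020, Bellot and van der Schaar, 2021]. The observation that such confounding adds a small, dense perturbation to regression coefficients comes from this literature.

Several ingredients of our analysis have precedents. A prediction error of order $h$ times an $\ell_1$ norm is the familiar slow rate of sparse regression [Raskutti et al., 2011]. The norm $\|\cdot\|_{\mathcal K}$ is that of Elfving's [1952] theorem on optimal design. Splitting a support into small connected pieces is the idea behind graphlet screening [Jin et al., 2014]. Finally, the $\ell_1$ norm of loadings is used deliberately as a rotation criterion in factor analysis [Jennrich, 2004], where the factors are rotated rather than the noise terms.

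## 5 CASE STUDY: A COLLIDER

Let each module be $X_1\to X_3\leftarrow X_2$, with unit weights, unit noise variances and loadings $(1,1,2)$. Without confounding, this graph is alone in its Markov equivalence class. Up to exchanging $X_1$ and $X_2$, there are three orders.

| Order | Edges in $A^\pi$ | Absolute whitened loadings | $\ell_1$ norm |
|---|---|---|---|
| $1,2,3$ (true) | 2 | $1,\ 1,\ 2$ | $4$ |
| $1,3,2$ | 3 | $1,\ 3/\sqrt2,\ 1/\sqrt2$ | $3.83$ |
| $3,1,2$ | 3 | $4/\sqrt3,\ 1/\sqrt6,\ 1/\sqrt2$ | $\mathbf{3.42}$ |

The true order is the worst of the three. By Theorem 5, up to the same symmetry, almost every module is fitted as
$$X_1=\tfrac13X_3+\cdots,\qquad X_2=\tfrac12X_3-\tfrac12X_1+\cdots,$$
where the dots stand for faint edges and noise. The common effect is reported as the common cause. This remains true for $\rho=n^{-1/5}$, when the distribution of each module converges to that of the unconfounded collider.

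## 6 DISCUSSION AND CONCLUSION

We determined the network that a penalized likelihood prefers when it ignores pervasive confounders. Beyond roughly $\sqrt n$ variables, it imitates them with many faint edges and chooses the causal order that makes this imitation cheapest. For methods such as CDHC, this means that modeling the confounder yields a large compression gain. It also means that an optimal starting network lacks the expected clique and can have its strong edges reversed.

Our results are asymptotic and allow $o(m)$ exceptional nodes. They concern near-optimal networks, which greedy search need not find, and scores with node-specific variances. We do not cover unbounded loadings or dense graphs among the observed variables. It remains open what happens for plain BIC when $m\ge n$, where the constant in Theorem 1 is no longer positive.

## A APPENDIX

The letter $C$ denotes constants independent of $n$. All error terms are uniform over nodes, predecessor sets and coefficient vectors. We often use $\log n=\tau h$.

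### A.1 EXPANDING THE SCORE

Let $x,w,z$ be the data matrices of $X,W,Z$, so that $x=w+\rho zM^\top$. Put $\Delta=w^\top w-n\Gamma$.

The Gram matrix of $n$ samples of a centered $t$-dimensional Gaussian with bounded covariance deviates from its mean by at most $C\sqrt{n(t+u)}$ in operator norm, with probability at least $1-2e^{-u}$, whenever $t+u\le n$ [Vershynin, 2018, Section 4.7]. By a union bound, the following event has probability tending to one, and we work on it:

- all entries of $\Delta$, $z^\top w$ and $z^\top z-nI$ are $O(\tau)$;
- $|v^\top\Delta v|=o(n)\|v\|^2$ whenever $\|v\|_0\le2D$.

Fix $i,P$ and drop the superscripts. By the definitions and Assumptions 1 and 2,
$$s=\Theta(1),\qquad a^\top\Gamma a=1,\qquad(\Gamma a)_P=0,\qquad\|a\|_1+\|c\|=O(1).$$
Hence $q:=\|wa\|^2=n+O(\tau)$.

Write $\beta=\beta^\circ+s\zeta$, where $\beta^\circ$ keeps the entries of modulus greater than $h$. If balls of radius $R$ have at most $C_R$ nodes, then $\|\beta^\circ\|_0\le C_R+\varphi(R)/h$ and $s\|\zeta\|_1\le hC_R+\varphi(R)$. Since $R$ is arbitrary,
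$$\|\beta^\circ\|_0=o(1/h),\qquad\|\zeta\|_1=o(1),\qquad n\|\zeta\|^2\le C\tau\|\zeta\|_1=o(\tau). \tag{2}$$

For a coefficient vector $\theta$ supported on $P$ with $k=\|\theta\|_0\le D$, define
$$v=(\theta-\beta^\circ)/s,\qquad r=M^\top(a+\zeta-v),\qquad F=\|x(e_i-\theta)\|^2/s^2-q,$$
$$\Lambda_\kappa(i,P,\theta)=\tfrac n2\log(1+F/q)+\tfrac\kappa2k\log n .$$
We measure errors by $Q=\tau+n\|v\|^2+\|v\|_0\log n$. Note that $2\tau\|v\|_1\le Q$ and $k\log n=\|v\|_0\log n+o(\tau)$.

**Lemma 8.** *We have*
$$F=n\,v^\top\Gamma v-2a^\top\Delta v+(1+o(1))\,n\rho^2\|r\|^2+o(Q). \tag{3}$$
*Moreover, if $G$ has least-squares coefficients $\theta_i$ and predecessor sets $P_i$ in some topological order, then*
$$L(G)=L^*+\sum_i\Lambda_\kappa(i,P_i,\theta_i)+o(m\tau). \tag{4}$$

*Proof.* Put $u=v-\zeta$, so that $x(e_i-\theta)/s=w(a-u)+\rho zr$. As $u$ is supported on $P$,
$$\|w(a-u)\|^2-q=n\,u^\top\Gamma u+u^\top\Delta u-2a^\top\Delta u .$$
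By (2), the terms involving $\zeta$ are at most
$$C\big(n\|\zeta\|^2+n\|\zeta\|\|v\|+\tau\|\zeta\|_1(1+\|v\|_1)\big)=o(Q).$$
Also $v^\top\Delta v=o(Q)$ and $\|zr\|^2=(1+o(1))n\|r\|^2$. The cross term between $w$ and $z$ is at most $C\rho\|r\|\tau(1+\|v\|_1)$. This is $o(n\rho^2\|r\|^2+Q)$, because
$$\tau^2(1+\|v\|_1)^2/n\le2(1+2D\|v\|^2)\log n=o(Q).$$
This proves (3).

Node $i$ has residual sum of squares $s_i^2(q_i+F_i)$, and $n\log(q_i/n)=q_i-n+O(\log n)$. In every order, $\prod_is_i^2=\det\Gamma$ and $\sum_ia_ia_i^\top=\Gamma^{-1}$, so that $\sum_iq_i=\operatorname{tr}(w\Gamma^{-1}w^\top)$. Least-squares coefficients are almost surely nonzero. Summing over nodes therefore gives
$$L(G)=-\log p(x\mid z)+\sum_i\Lambda_\kappa(i,P_i,\theta_i)+O(m\log n).$$
The variable $V=\log(p(x\mid z)/p(x))$ has mean $\frac n2\log\det(I+\rho^2M^\top\Gamma^{-1}M)=O(n\log n)$, and $\mathbb Ee^{-V}=1$. Thus $\mathbb E|V|=O(n\log n)=o(m\tau)$. The penalty in $L^*$ is $O(m\log n)$, and (4) follows. □

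Since $|a^\top\Delta v|\le C\tau\|v\|_1$, equation (3) and the AM–GM inequality give
$$F\ge n\|v\|^2/C-C(\tau+k\log n). \tag{5}$$

### A.2 THE LOWER BOUND

**Lemma 9.** *For each fixed $\kappa>\gamma^2$, there are random $\xi_i\ge0$ with $\sum_i\xi_i=o(m)$ such that, for all $i,P,\theta$,*
$$\Lambda_\kappa(i,P,\theta)\ge\tau\big(N_\kappa(c^{i,P})-\xi_i\big).$$

*Proof.* Let $\xi_i$ be the least nonnegative number for which the inequality holds. Fix $\varepsilon\in(0,1)$, and put $\omega=\varepsilon(\sqrt\kappa-\gamma)/2$ and $\delta=\omega/\sqrt\kappa$.

*Step 1: Linearization.* If $F>C_0\tau$ for a large constant $C_0$, then $\Lambda_\kappa\ge\tau N_\kappa(c)$ already. Otherwise (5) shows that $|F|$ is both $O(Q)$ and $o(n)$, so
$$2\Lambda_\kappa=F+\kappa\|v\|_0\log n+o(Q).$$
From a fixed finite $\varepsilon$-net of $(1-\varepsilon)\mathcal C_\kappa$, choose $\mu$ with $\mu^\top c\ge N_\kappa(c)-C\varepsilon$. As $\rho^2\gg h$,
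$$\tfrac12n\rho^2\|r\|^2\ge2\tau\mu^\top r-\frac{2\tau^2\|\mu\|^2}{n\rho^2}=2\tau\mu^\top c-2\tau(M\mu)^\top v-o(\tau).$$

*Step 2: Boundedly many noise vectors per node.* Let $\delta'>0$. By Assumptions 1 and 2, the set $\{a^{i,P}:P\not\ni i\}$ contains a $\delta'$-net $\mathcal A_i$ in $\ell_1$ whose size is bounded independently of $i$ and $n$. Replacing $a$ by a nearest $a'\in\mathcal A_i$ changes $a^\top\Delta v$ by at most $C\delta'Q$.

The matrix $w^\perp=w-wa'(\Gamma a')^\top$ is independent of $wa'$. Therefore $g=(w^\perp)^\top wa'/\|wa'\|$ is centered Gaussian with covariance at most $\Gamma$, and
$$\Delta a'=(\|wa'\|^2-n)\,\Gamma a'+\|wa'\|\,g .$$
The first term contributes $O(\tau\|v\|)=o(Q)$ to $a'^\top\Delta v$, which is itself $O(Q)$. Hence $a'^\top\Delta v=\sqrt n\,g^\top v+o(Q)$.

*Step 3: Splitting the support.* Call a set a *cluster* if it is connected when nodes at distance at most $R$ are joined. Split the support of $v$ into maximal clusters $T$. By Assumption 2,
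$$v^\top\Gamma v\ge\sum_Tv_T^\top\Gamma_{TT}v_T-\varphi(R)\|v\|^2 .$$
Put $y=g+\sqrt{\log n}\,M\mu$. For small enough $\delta'$, large enough $R$ and all large $n$, equation (3) and the preceding steps give
$$2\Lambda_\kappa\ge2\tau\mu^\top c-\delta\tau+\sum_T\Big[(1-\delta)\big(n\,v_T^\top\Gamma_{TT}v_T+\kappa|T|\log n\big)-2\sqrt n\,y_T^\top v_T\Big].$$
Minimizing over $v_T$ shows that each bracket is at least $-Y_T$, where
$$Y_T=\Big(\frac{\|\Gamma_{TT}^{-1/2}y_T\|^2}{1-\delta}-(1-\delta)\kappa|T|\log n\Big)_+ .$$

*Step 4: Few clusters are profitable.* Fix $a'$, $\mu$ and a cluster $T$ of size $t$. Let $\chi=\|\Gamma_{TT}^{-1/2}g_T\|$. Since $\|\mu\|_{J_T}\le(1-\varepsilon)(\sqrt{\kappa t}-\gamma)$, the event $Y_T>0$ requires
$$\frac{\chi}{\sqrt{\log n}}>(1-\delta)\sqrt{\kappa t}-(1-\varepsilon)(\sqrt{\kappa t}-\gamma)\ge\gamma+\omega\sqrt t .$$
On this event $Y_T\le C_\varepsilon\chi^2$. The variable $\chi^2$ is stochastically dominated by a chi-squared variable with $t$ degrees of freedom. For $0<\lambda<\frac12$, it follows that
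$$\mathbb EY_T\le C_\varepsilon\,t\,(1-2\lambda)^{-t/2-1}\,n^{-\lambda(\gamma^2+\omega^2t)} .$$
Choose $\lambda$ so close to $\frac12$ that $\lambda(\gamma^2+\omega^2t)\ge\gamma^2/2+\omega^2t/4$ for all $t\ge1$. As degrees are bounded, there are at most $mC_\varepsilon^t$ clusters of size $t$.

Let $\Xi_i$ be the sum of $Y_T$ over all clusters, all $a'\in\mathcal A_i$, and all $\mu$ in the net. Since $\alpha-\gamma^2/2=\frac12$, after enlarging $C_\varepsilon$ we get
$$\mathbb E\,\Xi_i\le mn^{-\gamma^2/2}\sum_{t\ge1}\big(C_\varepsilon n^{-\omega^2/4}\big)^t=n^{1/2-\omega^2/4+o(1)}=o(\tau).$$
We have shown that $\xi_i\le C\varepsilon+\Xi_i/\tau$, with $C$ independent of $\varepsilon$. Markov's inequality gives $\sum_i\xi_i\le C\varepsilon m+o(m)$, and $\varepsilon$ was arbitrary. □

### A.3 THE UPPER BOUND

**Lemma 10.** *We have $\min_GL(G)\le L^*+\tau(\Phi^*+o(m))$.*

*Proof.* Fix $\varepsilon\in(0,1)$. We construct an order and, for each node, a vector $v$ with $O(1/h)$ nonzero entries. This defines $\theta=\beta^\circ+sv$, and refitting by least squares only lowers the score.

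*Step 1: Finitely many motifs suffice.* By compactness, finitely many motifs $(t_j,J_j)$ with $J_j\ne0$ have constraints whose intersection lies in $(1+\varepsilon)\mathcal C_\kappa$. We include a positive definite one as motif 1.

The support function of a finite intersection of closed convex sets with a common interior point is the infimal convolution of their support functions, and the infimum is attained [Rockafellar, 1970, Corollary 16.4.1]. Hence every $c$ can be written as
$$c=\sum_jf_jJ_j\nu_j,\qquad\sum_jf_j(\sqrt{\kappa t_j}-\gamma)\le(1+\varepsilon)N_\kappa(c), \tag{6}$$
with $f_j\ge0$, $\nu_j\in\operatorname{range}J_j$ and $\|\nu_j\|_{J_j}=1$. In particular, the $\nu_j$ are bounded.

*Step 2: A pool of proxies.* For each $j$, choose $\lfloor m/\log n\rfloor$ *copies* of motif $j$. These are sets $T$ of size $t_j$ with $J_T=J_j+o(1)$, and we require the minimum distance between any two chosen sets to tend to infinity. For fixed accuracy and distance, greedy selection succeeds by Assumption 3, since each choice excludes boundedly many candidates. We then let accuracy and distance improve slowly. The union $H$ of the copies has $o(m)$ nodes.

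Take an order minimizing $\Phi$ and move $H$ to the front, starting with the copies of motif 1, one after another. We claim that this changes $\Phi$ by $o(m)$.

Let $d(i,H)>R$, and put $b=e_i-\beta^{i,P}$ and $b'=e_i-\beta^{i,P\cup H}$. Let $b''$ be $b'$ with its $H$-coordinates set to zero. Then $\|b\|_\Gamma\le\|b''\|_\Gamma$ by optimality of $b$. Both $b-b'$ and $b''-b'$ are $\Gamma$-orthogonal to $b'$, so
$$\|b-b'\|_\Gamma\le\|b''-b'\|_\Gamma\le C\varphi(R).$$
With the uniform tails of Assumption 2, this makes $\|b-b'\|_1$, and hence the change in $c$, tend to zero as $R\to\infty$. For fixed $R$, only $o(m)$ nodes lie within distance $R$ of $H$. The claim follows.

*Step 3: Exact cancellation.* Given $K\ge1$ copies of motif 1 and $r_0\in\mathbb R^l$, let $v'=K^{-1}\sum_T\Gamma_{TT}^{-1}M_TJ_T^{-1}r_0$, with each summand padded by zeros. Then
$$M^\top v'=r_0,\qquad\|v'\|_0=O(K),\qquad\|v'\|^2=O(\|r_0\|^2/K). \tag{7}$$
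A pool node preceded by $K\ge1$ complete copies uses $\min(K,\lceil1/h\rceil)$ of them to achieve $r=0$. By (3), its cost $\Lambda_\kappa$ is at most $C(n/K+\tau)$. Nodes of the first copy use $v=0$ and cost $O(n)$. The pool therefore costs at most $C(n\log n+|H|\tau)=o(m\tau)$.

*Step 4: The remaining nodes.* Let $i\notin H$ have predecessors $P\supseteq H$, and decompose its $c$ as in (6). Since $wa$ is independent of $w_P$, the vector $g=w_P^\top wa/\sqrt q$ has law $N(0,\Gamma_{PP})$. For $v$ supported on $P$, we have $a^\top\Delta v=\sqrt q\,g^\top v$.

For a copy $T$ of motif $j$, let $u_T=\Gamma_{TT}^{-1}M_T\nu_j$. Then $M^\top u_T=J_j\nu_j+o(1)$ and $u_T^\top\Gamma u_T=1+o(1)$. By Assumption 2, the variables $g^\top u_T$ have covariance matrix $I+o(1)$ in operator norm. We may thus represent them as $(1-o(1))y'_T+y''_T$, where the $y'_T$ are independent standard Gaussians and $y''$ is an independent centered Gaussian vector with covariance at most $I$.

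Put $K_j=\lfloor f_j/(h\sqrt{\kappa t_j})\rfloor=O(1/h)$. The number of copies of motif $j$ with $y'_T>(1-\varepsilon)\gamma\sqrt{\log n}$ is binomial with mean $n^{\alpha-(1-\varepsilon)^2\gamma^2/2+o(1)}$, and this exponent exceeds $\frac12$. Except with probability smaller than any power of $n$, we can therefore select a set $S_j$ of $K_j$ such copies using $y'$ alone, and then $\sum_{T\in S_j}y''_T\ge-\sqrt{K_j}\log n$. A union bound covers all $i$ and $j$.

Set $v=h\sum_j\sqrt{\kappa t_j}\sum_{T\in S_j}u_T$. Then $M^\top v=c+o(1)$, and
$$n\,v^\top\Gamma v=\tau\sum_jf_j\sqrt{\kappa t_j}+o(\tau),\qquad\kappa\|v\|_0\log n\le\tau\sum_jf_j\sqrt{\kappa t_j},$$
$$a^\top\Delta v\ge(1-\varepsilon)\gamma\tau\sum_jf_j-o(\tau).$$
If the remaining $r=o(1)$ is nonzero, cancel it using (7) with $K=\lceil\|r\|/h\rceil$. This changes each of the three quantities by $o(\tau)$. Now $Q=O(\tau)$ and $r=0$, so (3) and (6) give
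$$\Lambda_\kappa\le\tau\sum_jf_j\big(\sqrt{\kappa t_j}-(1-\varepsilon)\gamma\big)+o(\tau)\le\tau\big(N_\kappa(c)+C\varepsilon\big),$$
with $C$ independent of $\varepsilon$. Sum over the nodes, apply (4), and let $\varepsilon\to0$. □

### A.4 PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* The formula follows from Lemmas 8–10. For every order, $\sum_i\|c_i^\pi\|^2=\operatorname{tr}(M^\top\Gamma^{-1}M)=\Theta(m)$ by Assumptions 1 and 3. Since the $c_i^\pi$ are bounded, $\Phi^*=\Theta(m)$. □

*Proof of Theorems 2 and 3.* Let $\Lambda_{\kappa,i}$ be the cost of node $i$ in $\widehat G$, put $c_i=c_i^{\hat\pi}$, and let $\psi_i=\Lambda_{\kappa,i}/\tau-N_\kappa(c_i)$. Lemma 9 gives $\psi_i\ge-\xi_i$, while (4) and Theorem 1 give $\sum_i\psi_i=\Phi^*-\Phi(\hat\pi)+o(m)$. Hence
$$\Phi(\hat\pi)=\Phi^*+o(m),\qquad\sum_i|\psi_i|=o(m).$$

To obtain the degrees, apply Lemma 9 to the same network with another fixed penalty $\kappa'>\gamma^2$. This gives
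$$\tfrac12(\kappa'-\kappa)hk_i=\frac{\Lambda_{\kappa',i}-\Lambda_{\kappa,i}}\tau\ge N_{\kappa'}(c_i)-N_\kappa(c_i)-\xi_i'-\psi_i, \tag{8}$$
where $\sum_i\xi'_i=o(m)$. By definition of the norms,
$$N_{\kappa'}\ge N_\kappa\cdot\inf_{t\ge1}\frac{\sqrt{\kappa't}-\gamma}{\sqrt{\kappa t}-\gamma}.$$
The infimum equals $\sqrt{\kappa'/\kappa}$ for $\kappa'>\kappa$, and $(\sqrt{\kappa'}-\gamma)/(\sqrt\kappa-\gamma)$ for $\kappa'<\kappa$. Insert this in (8) and let $\kappa'\to\kappa$ slowly from each side. We obtain both bounds on $hk_i$, with errors whose absolute values sum to $o(m)$. Summing gives $|\widehat G|=\Theta(m/h)$.

If $A=0$, then $J_T=\sum_{j\in T}c_jc_j^\top$. Since $\sqrt t(\sqrt\kappa-\gamma)\le\sqrt{\kappa t}-\gamma$, the constraints with $t=1$ imply all others. Thus $N_\kappa=(\sqrt\kappa-\gamma)\|\cdot\|_{\mathcal K}$. Using this exact expression in (8), both limits give $hk_i=\|c_i\|_{\mathcal K}/\sqrt\kappa+o(1)$ for all but $o(m)$ nodes.

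It remains to bound the weights. A least-squares fit is no worse than $\theta=0$, so $F_i\le Cn$. Therefore $(F_i)_+\le C(\Lambda_{\kappa,i})_+$, and these terms sum to $O(m\tau)$. By (5) and the edge count, $n\sum_i\|v_i\|^2=O(m\tau)$. Column $i$ of $\widehat A-A^{\hat\pi}$ is $s_i(v_i-\zeta_i)$, so (2) completes the proof. □

*Proof of Proposition 4.* (a) Let $\Sigma$ be the covariance of $X$ and let $|S|\ge2$. By the Sherman–Morrison formula, $\Sigma_{SS}^{-1}$ has bounded absolute row sums and off-diagonal entries of modulus $\Theta(1/|S|)$. The sample covariance has entrywise error $O(h)$, so the error matrix has absolute row sums $O(mh)=o(1)$. A Neumann series shows that the inverse on $S$ also has entrywise error $O(h)$, uniformly in $S$.

Every sample partial correlation $\hat r$ therefore satisfies $|\hat r|\ge1/(Cm)\gg h$. Adding an edge changes the score by $\frac n2\log(1-\hat r^2)+\frac\kappa2\log n<0$, and every incomplete DAG admits another edge.

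(b) Taking $v=0$ at every node in (3) gives $\min_GL(G)\le L^*+o(m\tau)$. Hence $\sum_i\Lambda_{\kappa,i}\le o(m\tau)$. With $\mu=0$, the proof of Lemma 9 needs no lower bound on $\rho$. It gives $\sum_i\Lambda_{\kappa',i}\ge-o(m\tau)$ for $\kappa'\in(\gamma^2,\kappa)$. Subtracting yields $|\widehat G|\log n=o(m\tau)$. □

*Proof of Theorem 5.* As $\Gamma$ is block diagonal, $c^\pi$ and $A^\pi$ within a module depend only on the order of that module. By Theorem 2, the amounts by which the modules exceed their minimal $\ell_1$ norms sum to $o(m)$.

The smallest positive excess possible in a module is a random variable in $(0,\infty]$, and these variables are i.i.d. The limiting fraction of modules in which it is below $\delta$ tends to zero with $\delta$. Hence only $o(m)$ modules are ordered suboptimally. By the Frobenius bound, in all but $O(m\sqrt h)$ modules the corresponding columns of $\widehat A-A^{\hat\pi}$ have total squared norm at most $\sqrt h$. □

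*Proof of Corollary 6.* Within a module, the vectors $a_i^\pi$ form an orthonormal basis for the inner product given by $\Gamma$. The $c_i^\pi$ are the coordinates of $y=\Gamma^{-1}M$ in this basis, and $y$ is an invertible linear function of the loadings. The index $i$ is the only coordinate at which both $a_i^\pi$ and $\Gamma a_i^\pi$ are nonzero. Thus $\pm a_i^\pi$ determines $i$ and column $i$ of $A^\pi$.

It remains to show the following. Among finitely many orthonormal bases, distinct up to signs and ordering, each is the strict $\ell_1$ minimizer for some $y$. We use induction on the dimension, dimension one being trivial.

Let $a$ belong to the target basis. The bases containing $\pm a$ induce distinct bases of $a^\perp$. Choose $y'\in a^\perp$ for which the target is the strict minimizer among these, and put $y=a+\delta y'$. In these bases the norm of $y$ is $1$ plus $\delta$ times the norm of $y'$. In every other basis it tends to a limit greater than $1$ as $\delta\to0$. The target therefore wins for small $\delta>0$. The strict inequalities define an open cone, and the last assertion follows from Theorem 5 and the law of large numbers. □

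*Proof of Corollary 7.* (a) The two orders give distinct orthonormal bases of the plane, and a reflection exchanges them up to signs. The law of $y$ is invariant under this reflection. The two norms agree only on finitely many lines, so each order wins with probability $\frac12$. Now apply Theorem 5.

(b) Let $X_j$ be the child. In a true order, $y$ is a nonzero multiple of $a_j$, so its $\ell_1$ norm equals its Euclidean norm. This is the least possible value, and only bases containing $\pm a_j$ attain it. As shown above, this vector determines column $j$ of $A^\pi$. □

### A.5 VERIFYING THE ASSUMPTIONS

For i.i.d. modules, Assumptions 1 and 2 are immediate. Almost surely, every module lies in the support of the parameter law, and every open set meeting this support contains a positive limiting fraction of the modules. A set $T$ meets finitely many modules, and $J_T$ is continuous in their parameters. This gives Assumption 3.

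For a connected example, take growing square grids with edges pointing right and down. Let the weights be i.i.d. uniform on $[-0.4,0.4]$, the variances equal to one, and the loadings i.i.d., bounded and spanning $\mathbb R^l$. The absolute row and column sums of $A$ are at most $0.8$, which gives Assumption 1.

Any fixed grid in the sequence recurs, to any accuracy, in a positive fraction of disjoint boxes whose incoming weights are arbitrarily small. On these boxes $\Gamma$ and $M$ are close to those of the fixed grid. This gives Assumption 3.

For Assumption 2 we use the argument of Combes and Thomas [1973]. Let $\Psi$ be a symmetric matrix on a subset of the grid, with spectrum in $[1/C,C]$ and entries decaying exponentially in $d$. For small $u>0$, conjugation by $\operatorname{diag}(e^{u\,d(i,\cdot)})$ changes $\Psi$ by at most $1/(2C)$ in operator norm, because balls grow polynomially. Hence $|(\Psi^{-1})_{ij}|\le2Ce^{-u\,d(i,j)}$. Apply this first to $\Gamma^{-1}$, which vanishes beyond distance two. Then apply it to $\Gamma_{SS}$ with $S=P\cup\{i\}$, whose inverse has $i$-th row $(e_i-\beta^{i,P})_S/s^2$.
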